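# NEARLY OPTIMAL SCALING IN NEARLY CUBIC TIME, AND VERIFIED BOUNDS FOR COMPONENTWISE WELL-POSED LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two algorithms are presented whose cost does not depend on how the input is scaled. Data have $w$-bit mantissas and exponents, $\mathbf u=2^{-w}$, the dimensions are small compared with $1/\mathbf u$, and operations on $\mathcal O(w)$-bit words are counted. The first algorithm is randomized. If some two-sided diagonal scaling gives an $n\times n$ matrix an $\infty$-norm condition number at most $1/\mathbf u$, it finds a scaling within a factor $1+\varepsilon$ of Bauer's optimum in $\mathcal O(n^3\log^3(w/\varepsilon))$ operations, for any $\mathbf u\le\varepsilon\le1/2$. The second algorithm is deterministic. In $\mathcal O(mn^2)$ operations it computes verified bounds for a least squares problem or an underdetermined linear system, provided the problem is well posed under entrywise relative perturbations of size $\mathbf u$. In each component the error bound is at most $\mathbf u$ times the variation such perturbations cause.

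**Key words.** Diagonal scaling, Bauer–Skeel condition number, verified error bounds, least squares problems, strong regularity, quaternions.

**AMS subject classifications.** 65F35, 65F20, 65G20, 65Y20

## 1. Introduction.

We ask how far verification can reach at about the cost of one matrix factorization. For $A\in\mathbb R^{m\times n}$ with $m\ge n$, Rump [17] encloses least squares and minimum norm solutions in $\mathcal O(mn^2)$ operations. He computes a preconditioner $S$, checks $\|I-X^TX\|<1$ for $X=AS$, and refines a solution stored in two terms. The bounds are always correct, but success is not guaranteed. Extra-precise refinement [7] also needs assumptions on condition numbers.

Much of the difficulty lies in scaling. In [17, Figure 7.1], two augmented matrices with equal condition numbers give very different accuracy. The proper scaling of an augmented matrix depends on $\sigma_{\min}(A)$, which cannot be read off the sizes of the entries. For a general nonsingular matrix, the choice of scaling is a classical problem [9]. Bauer [2] showed, see also [11, Section 7.3], that

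$$\inf_{D_1,D_2\text{ diagonal}}\kappa_\infty(D_1AD_2)=\varrho(|A^{-1}||A|)=:\kappa^*(A).\tag{1.1}$$

Using this formula is circular. It needs the inverse, including very small entries, and to compute the inverse in low precision one needs a good scaling. Equilibration does not break the circle. The unit upper triangular matrix with all entries above the diagonal equal to $-1$ has maximum modulus 1 in every row and column, yet $\kappa_\infty=n2^{n-1}$ and $\kappa^*=1$.

We prove the following in the model of Section 2, for $\mathbf u\le\varepsilon\le1/2$.

* If $\kappa^*(A)\le1/\mathbf u$, then a randomized algorithm attains (1.1) within a factor $1+\varepsilon$ in $\mathcal O(n^3\log^3(w/\varepsilon))$ operations (Corollary 6.2).
* More generally, suppose $\Delta\ge\mathbf u|A|$ and $\varrho(|A^{-1}|\Delta)\le1-\varepsilon$. Then strong regularity of the interval matrix $A\pm\Delta$ is verified in expected $\mathcal O(n^3\log(\varepsilon^{-1}\log2n))$ operations (Theorem 6.1).
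* Least squares and minimum norm solutions are enclosed componentwise, deterministically and in $\mathcal O(mn^2)$ operations, whenever $A$ is well posed under relative perturbations of size $\mathbf u$ (Theorem 4.1). For square $A$ this only means that no such perturbation makes $A$ singular.

As far as we know, earlier guarantees pay for the given scaling. Exact solvers [8, 3] are cubic or better for integer matrices with short entries, and there Theorem 4.1 gains nothing. For floating-point data, however, their cost grows with the exponent range. Storjohann's inversion of integer matrices [19] takes $n^3(\log\|A\|+\log\kappa(A))$ bit operations up to logarithmic factors, a bound of order $n^4$ when $\kappa(A)$ is exponential. The recent solver [13] also carries a factor $\log\kappa(A)$, and the method in [16] uses more terms per entry as $\kappa(A)$ grows. The nearly optimal scalings in [12] concern positive definite matrices and one-sided scaling, at a cost polynomial in the optimal condition number. Demmel [6] discusses the difficulty of accurate computation with long exponents when no well-posedness is assumed. We do not address that case.

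Our results rest on a solver whose cost is governed by the determinant rather than by the smallest singular value (Section 3). The closest earlier work is Clarkson's determinant algorithm [5], which repeatedly orthogonalizes and amplifies columns. We also use multiplicative corrections [16], shifted orthogonalization [10], numerical lifting [20], and the trade of dimension for precision in [3].

The main new step is in Section 5. A random *quaternion* perturbation of the entries is unlikely to decrease a given minor much, whatever its order. As a consequence, a single accurate solution of a perturbed system is a scaling vector that is optimal up to a polynomial factor. Section 6 removes that factor.

Absolute values and inequalities are entrywise, $\varrho$ is the spectral radius, $\|\cdot\|$ is the spectral norm, and logarithms are binary unless marked otherwise.

## 2. Arithmetic and two tools.

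Let $\mathbf u=2^{-w}$ with $1/\mathbf u\ge100(m+n)$, where $m=n$ for square matrices. Inputs belong to
$$\mathbb F=\{\mu2^e:\ \mu,e\in\mathbb Z,\ |\mu|,|e|<2^w\}.$$
An *operation* is an arithmetic operation, shift, comparison or memory access on integers of $\mathcal O(w)$ bits, or drawing $w$ random bits. Thus we allow a constant multiple of the working precision and access to the digits of a number. Implied constants are independent of $m,n,w$. Any statement may be applied with $w$ replaced by a fixed multiple.

A *float* is a number $\mu2^e$ with integers $\mu,e$ of $\mathcal O(w)$ bits. A *short* number is a sum of $\mathcal O(1)$ floats. A *long* number is a binary fixed-point number, stored as a sign and an array of words.

A small residual of a long vector can be evaluated without reading most of the vector. Windows of digits are used in a related way in [18].

**Lemma 2.1.** *Fix $c\in\mathbb N$. Let $a_1,\dots,a_p$ be short and $v_1,\dots,v_p$ be long, where $p\le\mathbf u^{-c}$, and suppose $|\sum a_iv_i|\le\mathbf u^{-c}$. Then the sum can be computed with error at most $\mathbf u^c$ in $\mathcal O(p)$ operations.*

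**Proof.** After splitting short numbers we may assume $a_i=\mu_i2^{e_i}$. Put $\Omega=4\mathbf u^{-c}$, and choose a power of two $\zeta=\mathbf u^{\mathcal O(1)}$ with $\zeta\sum|\mu_i|\le\mathbf u^c$. Keep only the $\mathcal O(w)$ bits of $2^{e_i}|v_i|$ whose weights lie in $[\zeta,\Omega)$. The lower bits contribute at most $\mathbf u^c$ to the sum, and the higher bits contribute an integer multiple of $\Omega$. Hence it suffices to form the truncated sum and reduce it modulo $\Omega$ into $[-\Omega/2,\Omega/2)$. □

We call an $N\times N$ matrix *bordered of width* $q\ge1$ if
$$M=\begin{pmatrix}I&M_{12}\\M_{21}&M_{22}\end{pmatrix}\quad\text{with }M_{22}\in\mathbb R^{q\times q}.$$
Every square matrix is bordered of width $N$. Put $e(a)=\lfloor\log|a|\rfloor$ and $e(0)=-\infty$. The next lemma is Hungarian scaling [15], adapted to a right-hand side.

**Lemma 2.2.** *Let $M$ be bordered of width $q$, and let $M$ and $f$ consist of floats. Suppose $\omega:=\sum e(m_{ii})$ is finite and at least $\sum e(m_{\pi(i)i})$ for every permutation $\pi$. In $\mathcal O(Nq^2)$ operations one finds integers $d_i$ and an index set $\mathcal R$ with the following properties.*

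*(a) The numbers $\hat m_{ij}=2^{d_j-d_i-e(m_{ii})}m_{ij}$ and $\hat f_i=2^{-d_i-e(m_{ii})}f_i$ have modulus less than 2. The matrix $\hat M$ is bordered of width $q$, and $|\hat m_{ii}|\ge1$.*

*(b) If $M$ is nonsingular and $i\notin\mathcal R$, then $(M^{-1}f)_i=0$.*

*(c) If $i\in\mathcal R$, then the determinant of $M$ with column $i$ replaced by $f$ has a Leibniz term of modulus at least $2^{\omega+d_i}$.*

**Proof.** Introduce an arc $j\to i$ of length $e(m_{ij})-e(m_{ii})$ for each nonzero off-diagonal entry. From a new vertex $0$, introduce an arc $0\to i$ of length $e(f_i)-e(m_{ii})$ for each $f_i\ne0$. Let $\mathcal R$ be the set reachable from $0$. For $f_i=0$, add an artificial arc $0\to i$ whose length, an $\mathcal O(w)$-bit integer, is so negative that no longest path into $\mathcal R$ uses it.

By assumption no cycle has positive length. Let $d_i$ be the length of a longest path from $0$ to $i$. No arcs join two of the first $N-q$ vertices, so a simple path has $\mathcal O(q)$ arcs. Hence $\mathcal O(q)$ Bellman–Ford sweeps of cost $\mathcal O(Nq)$ suffice.

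The inequalities satisfied by longest paths give (a). For $i\notin\mathcal R$ we have $f_i=0$ and $m_{ij}=0$ for all $j\in\mathcal R$, which gives (b). For (c), take a longest simple path $0\to i_1\to\dots\to i_r=i$, and multiply $f_{i_1}m_{i_2i_1}\cdots m_{i_ri_{r-1}}$ by the diagonal entries off the path. □

## 3. A solver governed by the determinant.

**Theorem 3.1.** *Fix $c\in\mathbb N$. Let $M$ be bordered of width $q$ and of order $N\le\mathbf u^{-c}$. Let the entries of $M$ and $f$ be short and of modulus at most $\mathbf u^{-c}$. A deterministic algorithm with $\mathcal O(Nq^2)$ operations either stops without result, or proves $M$ nonsingular and returns a long vector $\tilde z$ with*
$$\|\tilde z-M^{-1}f\|_\infty\le\mathbf u^{cq}.$$
*It returns a result whenever $|\det M|\ge\mathbf u^{cq}$.*

**Remark.** Both the condition number and the required accuracy may correspond to a number of words proportional to $q$. Elimination in that precision would cost at least a factor of order $q$ more.

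**Proof.** Partition $f$ like $M$, and put $G=M_{22}-M_{21}M_{12}$ and $g=f_2-M_{21}f_1$. Neither is formed explicitly. After multiplying the last $q$ equations by a fixed power of $\mathbf u$, we have $\|G\|,\|g\|\le1$. The determinant hypothesis becomes $|\det G|\ge\mathbf u^{\mathcal O(q)}$.

Choose a power of two $\tau=\mathbf u^{\mathcal O(1)}$ with $2q\tau^2\le\mathbf u^2$, and put $\nu=\tau/(4q)$. Let $\eta$ be a sufficiently high fixed power of $\mathbf u$. Long numbers and their coefficients are rounded to multiples of $\eta$. All other calculations use precision $\eta$.

*Step 1: products with $G$.* Each long vector $s\in\mathbb R^q$ is stored with a long *companion* $y\in\mathbb R^{N-q}$ satisfying $\|y+M_{12}s\|_\infty\le1$. If $\|Gs\|\le\mathbf u^{-\mathcal O(1)}$, then both brackets in
$$Gs=(M_{21}y+M_{22}s)-M_{21}(y+M_{12}s)$$
are bounded by $\mathbf u^{-\mathcal O(1)}$. Lemma 2.1 therefore yields $Gs$ with error $\eta$ in $\mathcal O(Nq)$ operations.

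Whenever we combine stored vectors with coefficients bounded by $\mathbf u^{-\mathcal O(1)}$, we combine the companions in the same way. The new vector $y+M_{12}s$ is bounded by $\mathbf u^{-\mathcal O(1)}$. We evaluate it by Lemma 2.1 and subtract it from $y$, which restores the companion property.

*Step 2: the preconditioner.* For $k=0,1,\dots$ let
$$G_k=\begin{pmatrix}G\\\mathbf u^kI\end{pmatrix}.$$
We maintain a $q\times q$ matrix $S=(Z\ \ T)$ with *frozen* columns $Z$ and *active* columns $T$, starting from $T=I$. Phase $k$ recomputes the $a_k$ active columns and then freezes some of them. It guarantees:

(i) every entry of $I-(G_kS)^TG_kS$ involving a recomputed column has modulus at most $\tau^2$;

(ii) a column $s$ frozen in phase $k$ satisfies $\mathbf u^k\|s\|\le\tau$.

Frozen columns never change. By (ii), once two columns are frozen, their entry of $(G_kS)^TG_kS$ changes by at most $\tau^2$ in total, even as $k\to\infty$. Consequently
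$$\|I-(G_kS)^TG_kS\|\le2q\tau^2\le\mathbf u^2\quad\text{after phase }k,\tag{3.1}$$
and the same bound persists for the frozen block.

We now describe phase $k$. Put $Y=G_kZ$ and $W=G_kT$. Their upper halves are known from Step 1, and their lower halves are read off the leading words of $S$. The singular values of $(Y\ \ W)$ lie in $[\mathbf u/2,2]$. This is clear for $k=0$. Otherwise it follows from (3.1) and $\mathbf u\|G_{k-1}s\|\le\|G_ks\|\le\|G_{k-1}s\|$.

Since $\|I-Y^TY\|\le\mathbf u^2$, a fixed number of steps $C\leftarrow C+Y^T(W-YC)$ gives $C=Y^+W$ to the precision in use. Compute a Householder factorization $W-YC=QR$. Then $\|R^{-1}\|\le2/\mathbf u$, and $T_1:=(T-ZC)R^{-1}$ satisfies $G_kT_1=Q$ and $Y^TQ=0$.

Let $L=\mathbf u^kT_1$ be the lower half of $Q$. Apply Householder QR with column pivoting to $L^T$, recomputing the column norms in every step. Stop as soon as no remaining column norm exceeds $2\nu$. After $t$ steps this gives an orthogonal $V$ and a permutation $\Pi$ with
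$$V^TL^T\Pi=\begin{pmatrix}U_{11}&U_{12}\\0&U_{22}\end{pmatrix},\qquad|\det U_{11}|\ge\nu^t,\qquad\|U_{22}\|_F\le\tau/2.\tag{3.2}$$
Replace $T$ by $T(R^{-1}V)-Z(CR^{-1}V)$ and freeze all but its first $t$ columns. Thus $a_{k+1}=t$.

In exact arithmetic the entries in (i) vanish, and (ii) holds with $\tau/2$. All matrices handled in precision $\eta$, including $R^{-1}$, have norm $\mathcal O(1/\mathbf u)$, and Householder QR is backward stable [11, Chapter 19]. Errors in the coefficients enter $G_kT$ multiplied by $\|G_kS\|\le2$. Roundings of long numbers enter multiplied by $\|G_k\|\le2$. So the total error in these relations is at most $\mathbf u^{-\mathcal O(1)}\eta$, with a constant independent of $k$ and $\eta$. For small enough $\eta$, (i) and (ii) hold. Moreover, the determinant bound in (3.2) holds exactly for some $\hat L$ with $\|\hat L-L\|\le\nu^2/4$. None of this requires $G$ to be nonsingular.

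*Step 3: few columns stay active.* Let $r$ be the number of singular values of $\hat L$ exceeding $\nu^2/2$. The product of its $t$ largest singular values is at least $\nu^t$, and $\|\hat L\|\le2$. If $t>2r$, this would give $\nu^t\le2^r(\nu^2/2)^{t-r}<\nu^t$. Hence $t\le2r$.

At least $r$ singular values of $L$ exceed $\nu^2/4$. Thus on an $r$-dimensional space of vectors $s=T_1p$ we have $\mathbf u^k\|s\|\ge\nu^2\|p\|/4$ and $\|Gs\|\le2\|p\|$. By the minimax principle,
$$a_{k+1}\le2\,\#\{i:\ \sigma_i(G)\le8\nu^{-2}\mathbf u^k\}.$$
Summing over $k$ and using $\sigma_i(G)\le1$ gives
$$\sum_ka_k\le\mathcal O(q)+2\log_{1/\mathbf u}\frac1{|\det G|}.\tag{3.3}$$
Under the determinant hypothesis this is $\mathcal O(q)$. The algorithm stops without result if $\sum a_k$ exceeds that bound.

A column last computed in phase $k$ has norm at most $2\mathbf u^{-k}$. Its entries and those of its companion therefore have $\mathcal O(k+1)$ words. Its position was active in $k+1$ phases. So *an entire row* of $S$, or of the companions, occupies only $\mathcal O(\sum a_k)=\mathcal O(q)$ words. One linear combination of all columns thus costs $\mathcal O(Nq)$ operations, with carries propagated at the end. Phase $k$ costs $\mathcal O(Nqa_k)$, and all phases together cost $\mathcal O(Nq^2)$.

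When all columns are frozen, $X:=GS$ satisfies $\|I-X^TX\|\le\mathbf u^2$. Hence $G$ and $M$ are nonsingular, and $\|G^{-1}\|\le2\|S\|\le\mathbf u^{-\mathcal O(q)}$.

*Step 4: residual iteration.* Put $s_0=0$ and $r_k=\mathbf u^{-k}g-Gs_k$. Store a companion with $\|y_k+M_{12}s_k-\mathbf u^{-k}f_1\|_\infty\le1$. Step 1 applies, with $f$ as an additional column of $M$. Given $\|r_k\|\le1$, compute $p$ with $\|p-X^Tr_k\|\le\mathbf u^2$, and round $\mathbf u^{-1}(s_k+Sp)$ to obtain $s_{k+1}$. Since $X$ is square, $\|I-XX^T\|\le\mathbf u^2$. Therefore
$$\|r_{k+1}\|\le3\mathbf u+\sqrt q\,\eta\le1.$$
The vector $\mathbf u^k(y_k;s_k)$ differs from $M^{-1}f$ by at most $\mathbf u^{k-\mathcal O(q)}$. Hence $\mathcal O(q)$ steps suffice, each of cost $\mathcal O(Nq)$. □

## 4. Least squares problems and underdetermined linear systems.

Let $A\in\mathbb F^{m\times n}$ with $m\ge n$. We treat $x(A)=A^+b$ for $b\in\mathbb F^m$ and $x(A)=(A^T)^+b$ for $b\in\mathbb F^n$ together. Define
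$$\mathcal U=\{A'\in\mathbb R^{m\times n}:\ |A'-A|\le\mathbf u|A|\}.$$
We call $A$ *well posed* if $A_1^TA_2$ is nonsingular for all $A_1,A_2\in\mathcal U$.

This is a weak requirement. Suppose it fails although every matrix in $\mathcal U$ has full rank, say $A_1^TA_2p=0$ with $p\ne0$. For $b=A_2p$, the least squares solutions belonging to $A_2$ and $A_1$ are $p$ and $0$. For $b=A_2^TA_2p$, the two minimum norm solutions are nonzero and orthogonal. So for some right-hand side, data known to working precision determine no digit of the solution.

**Theorem 4.1.** *A deterministic algorithm with $\mathcal O(mn^2)$ operations either correctly reports that $A$ is not well posed, or proves that $A$ has full rank and returns vectors $\tilde x,\delta$ of floats with $|\tilde x-x(A)|\le\delta$. If $A$ is well posed, then*
$$\delta_j\le\mathbf u^2\xi_j\quad\text{for all }j,\qquad\text{where }\xi_j:=\max_{A'\in\mathcal U}|x_j(A')|.\tag{4.1}$$

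**Remark.** A component that cannot grow by more than a factor $1/\mathbf u$ on $\mathcal U$ is thus enclosed with relative error $\mathbf u$, however small it is. In general, let $s_j$ be the diameter of $x_j(\mathcal U)$. The matrices $(1\pm\mathbf u)A$ show $s_j\ge2\mathbf u|x_j(A)|$. Hence $\xi_j\le s_j/\mathbf u$ and $\delta_j\le\mathbf us_j$.

**Proof.** Permute the rows so that $\omega_0=\sum_{j\le n}e(a_{jj})$ is maximal. The Hungarian method does this with $n$ augmentations of cost $\mathcal O(mn)$. If $\omega_0=-\infty$, then $A$ is rank deficient and we stop. Otherwise consider
$$K=\begin{pmatrix}I&A\\A^T&0\end{pmatrix}.$$
For full rank, $A^+b$ is the lower part of $K^{-1}(b;0)$, and $(A^T)^+b$ is the upper part of $K^{-1}(0;b)$. Let $A_I$ consist of the first $n$ rows of $A$, and $A_J$ of the others. Permuting rows and columns of $K$ gives a system $Mz=f$ with
$$M=\begin{pmatrix}I&A_J&0\\0&A_I&I\\A_J^T&0&A_I^T\end{pmatrix},$$
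which is bordered of width $q=2n$.

Every nonzero Leibniz term of $\det K$ consists of $n$ entries of $A$ in distinct rows and columns, $n$ such entries of $A^T$, and ones. So Lemma 2.2 applies with $\omega=2\omega_0$. Apply Theorem 3.1 to $\hat M,\hat f$, with a constant $c$ fixed below. If it succeeds, then $A$ has full rank, and $z_i$ is known with error at most $2^{d_i}\mathbf u^{cq}$. For $i\notin\mathcal R$ we return the exact value $0$.

*Success.* Let $A$ be well posed. Multiply the entries $a_{jj}$ by $1+\mathbf us_j$ to obtain $A_1$, and by $1+\mathbf ut_j$ to obtain $A_2$. The function $\phi(s,t)=\det(A_1^TA_2)$ is affine in each variable and has no zero in $[-1,1]^{2n}$, so it is positive there. Its mean over the vertices is $\phi(0,0)$. The mean of $\phi\cdot\prod s_jt_j$ over the vertices is the coefficient of $\prod s_jt_j$. By the Cauchy–Binet formula this coefficient is $\mathbf u^{2n}\prod a_{jj}^2$. Therefore
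$$|\det\hat M|=2^{-\omega}\det(A^TA)\ge\mathbf u^{2n},$$
and Theorem 3.1 returns a result.

*Accuracy.* Let $z_i=x_j$ be a wanted component with $i\in\mathcal R$. We show
$$\xi_j\ge\mathbf u^{\mathcal O(n)}2^{d_i}\tag{4.2}$$
with an absolute implied constant. Regard the numerator $P$ of $z_i$ in Cramer's rule as a polynomial in the entries of $A$. It is homogeneous of degree $2n-1$ and has degree at most 2 in each entry.

Its Leibniz terms do not cancel. To see this, index by the rows and columns of $K$, so that $P=\pm\sum_l\operatorname{adj}(K)_{il}f_l$. The vertex $i$ and the vertices $l$ with $f_l\neq0$ lie on opposite sides of the bipartite graph of $A$. A term consists of a path between $i$ and $l$, disjoint cycles, and fixed points with factor 1. Its monomial records the edges with their multiplicities. It therefore determines the path, the index $l$, and the cycles up to orientation. So terms with the same monomial have the same sign and the same factor $f_l$.

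Substitute $a_{rs}(1+\mathbf ut_{rs})$ for $a_{rs}$. By homogeneity and Lemma 2.2(c), some monomial of degree $2n-1$ in $t$ has a coefficient of modulus at least $\mathbf u^{2n}2^{\omega+d_i}$. Set all variables outside this monomial to zero. Each coefficient of a univariate quadratic is at most twice the maximum modulus of the quadratic on $\{-1,0,1\}$. Applying this to one variable at a time gives $A'\in\mathcal U$ with
$$|P(A')|\ge(\mathbf u/2)^{2n}2^{\omega+d_i}.$$
In the scaling of Lemma 2.2, $M(A')$ is bordered with entries of modulus at most 4. Its Schur complement has order $2n$ and entries $\mathcal O(m)$. Thus $|\det M(A')|\le2^\omega\mathbf u^{-\mathcal O(n)}$, which proves (4.2).

Choose $c$ so that $2^{d_i}\mathbf u^{cq}\le\mathbf u^3\xi_j$ follows from (4.2). Round the result to relative accuracy $\mathbf u^3$ and add that rounding error to the bound. This gives (4.1). □

## 5. A coarse scaling from one linear system.

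Given a matrix $T$ that is known only implicitly and a matrix $\Delta\ge0$, we look for $v>0$ such that $|T|\Delta v$ is not much larger than $v$. Randomly perturbed systems tend to be componentwise well conditioned [4], which suggests taking the moduli of a perturbed solution. This only bounds the *perturbed* matrix $T$. To return to $T$ itself, we must know that its entries have not become much smaller.

Real or complex perturbations do not ensure this. If the $z_i$ are independent and uniform in the complex unit disc, then $\log|\prod_{i\le N}(1+z_i)|$ has mean zero and fluctuations of order $\sqrt N$. Over the quaternions $\mathbb H=\mathbb R^4$ the situation is different, because $|z|^{-2}$ is superharmonic. Barvinok [1] used random quaternion determinants for another purpose, the estimation of permanents.

A square matrix $W$ over $\mathbb H$ acts by left multiplication as a real matrix $W_{\mathbb R}$ of four times the order. Put $\operatorname{Det}W=|\det W_{\mathbb R}|^{1/4}$. This function is multiplicative. It equals $|\det W|$ for real $W$, and the modulus for order one. Let $W'$ arise from $W$ by deleting row $i$ and column $k$. Then
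$$|(W^{-1})_{ki}|=\frac{\operatorname{Det}W'}{\operatorname{Det}W},\qquad\operatorname{Det}W=\operatorname{Det}W'\cdot|w_{ik}-w_0|,\tag{5.1}$$
where $w_0$ does not depend on $w_{ik}$.

The first identity requires $W$ to be invertible. It follows on multiplying $W$ by the identity matrix with column $k$ replaced by $W^{-1}e_i$. The second requires $W'$ to be invertible and is the Schur complement formula. If $W'$ is singular, approximating it by invertible matrices shows that $\operatorname{Det}W$ does not depend on $w_{ik}$.

**Lemma 5.1.** *Let $W_0$ be invertible, and let $W$ have entries $(W_0)_{ik}+c_{ik}z_{ik}$, where the $c_{ik}$ are real and the $z_{ik}$ are independent and uniform in the unit ball of $\mathbb H$. Then for every $\gamma>0$,*
$$\Pr(\operatorname{Det}W\le\gamma\operatorname{Det}W_0)\le\gamma^2.$$

**Remark.** The bound depends neither on the order of $W$ nor on the size of the perturbation.

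**Proof.** Superharmonicity in $\mathbb R^4$ gives $\mathbb E|z-z_0|^{-2}\le|z_0|^{-2}$. By (5.1), the mean of $(\operatorname{Det}W)^{-2}$ over one variable is therefore at most its value when that variable is zero, with infinite values allowed. Treating the variables in turn gives $\mathbb E(\operatorname{Det}W)^{-2}\le(\operatorname{Det}W_0)^{-2}$. Now apply Markov's inequality. □

**Theorem 5.2.** *Fix $c\in\mathbb N$. Let $P,Q,\Delta$ be real matrices of order $N\le\mathbf u^{-c}$ with short entries of modulus at most $\mathbf u^{-c}$. Suppose $\Delta\ge0$ and $|\det P|\ge\mathbf u^{cN}$, and suppose $T:=P^{-1}-Q$ satisfies $\varrho(|T|\Delta)\le1/(4N)$. In expected $\mathcal O(N^3)$ operations one computes a vector $v$ of floats which, with probability at least $1/2$, satisfies*
$$|T|\Delta v\le\Lambda v\quad\text{for }\Lambda:=2^{10}N^4,\qquad\frac1{16N}\le v_j\le\mathbf u^{-\mathcal O(N)}.$$

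**Proof.** Put $\gamma=1/(8N)$, and let $h$ be the largest power of two not exceeding $1/(100N^4)$. Divide $\mathbb H$ into grid cubes of side $h/2$. By rejection sampling, choose $z_{ik}$ and $f_j$ independently and uniformly among the centres of the cubes contained in the unit ball. Each variable can be coupled, independently of the others, with a uniform point of the ball that is within distance $h$ except with probability $4h$. We discard the event that some coupling fails. Its probability is at most $8N^2h\le0.08$.

Put $E=(\Delta_{ik}z_{ik})$ and define
$$W=\begin{pmatrix}I&-T\\-E&I\end{pmatrix},\qquad x=(I-TE)^{-1}f,\qquad\tilde T=(I-TE)^{-1}T.$$
Then $x$ is the upper half of $W^{-1}(f;0)$, and $\tilde T$ is the upper right block of $W^{-1}$. We will take $v\approx|x|$.

Write $\rho=\varrho(|T|\Delta)$. Since $|(TE)^p|\le(|T|\Delta)^p$, the eigenvalues of $(TE)_{\mathbb R}$ have modulus at most $\rho$. The diagonal entries of $(|T|\Delta)^p$ are at most $\rho^p$, and $\sum_{p\ge1}\rho^p\le1/3$. Hence the inverses above exist, and
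$$\tfrac12\le\operatorname{Det}W\le2,\qquad|\tilde T_{ki}|\Delta_{ik}\le\tfrac13,\qquad|((I-TE)^{-1})_{jj}|\ge\tfrac23.\tag{5.2}$$

*The components of $x$ are not small.* Fix all variables except $f_j$. By (5.2), $|x_j|<\gamma/2$ confines $f_j$ to a ball of radius $\gamma$, and its uniform partner to one of radius $2\gamma$. So, outside an event of probability at most $N(2\gamma)^4$,
$$|x_j|\ge\gamma/2\quad\text{for all }j.\tag{5.3}$$

*The entries of $\tilde T$ are not small.* Let $T_{ji}\ne0$, and delete row $N+i$ and column $j$ of $W$. By (5.1), the remaining matrix has Det equal to $|\tilde T_{ji}|\operatorname{Det}W$. At $E=0$ this value is $|T_{ji}|$. With the uniform variables it is at least $\gamma|T_{ji}|$ except with probability $\gamma^2$, by Lemma 5.1.

Now replace the uniform variables by the discrete ones, one at a time. As a function of the current variable $z$, the Det is constant or proportional to $|z-z_0|$, where $z_0$ is independent of $z$. We have $|z-z_0|\ge\sqrt h$ except with probability $h^2$, and then the replacement multiplies the Det by at least $1-\sqrt h$. Moreover $(1-\sqrt h)^{N^2}\ge1/2$. So, outside an event of probability at most $N^2\gamma^2+N^4h^2$,
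$$|T_{ji}|\le(4/\gamma)|\tilde T_{ji}|\quad\text{for all }i,j.\tag{5.4}$$

*The vector $|x|$ scales $\tilde T$.* Let $V$ be $W$ with column $j$ replaced by $(f;0)$. Then $V=WJ$, where $J$ is the identity with column $j$ replaced by $W^{-1}(f;0)$. For $x_j\ne0$ and $k\le N$ with $k\ne j$, this gives
$$(V^{-1})_{k,N+i}=\tilde T_{ki}-x_kx_j^{-1}\tilde T_{ji}.$$
Entry $(N+i,k)$ of $V$ is $-\Delta_{ik}z_{ik}$. By (5.1), $\Delta_{ik}|(V^{-1})_{k,N+i}|$ is either zero or $|z_{ik}-z_0|^{-1}$, with $z_0$ independent of $z_{ik}$. Outside an event of probability at most $N^3(2\gamma)^4$, all these numbers are at most $1/\gamma$. Together with (5.2), which also covers $k=j$, we obtain
$$|\tilde T_{ji}|\Delta_{ik}|x_k|\le(2/\gamma)|x_j|\quad\text{for all }i,j,k.\tag{5.5}$$

The discarded events have total probability less than $1/2$. Combining (5.4) and (5.5) and summing over $i,k$ gives $|T|\Delta|x|\le2^9N^4|x|$.

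*Computation.* The vector $x$ is determined by the system
$$r=Ex,\qquad Py=r,\qquad x=f+y-Qr.$$
Its real form has order $12N$ and short entries bounded by $\mathbf u^{-\mathcal O(1)}$. Its determinant has modulus $(|\det P|\operatorname{Det}W)^4\ge\mathbf u^{\mathcal O(N)}$. Thus $|x_j|\le\mathbf u^{-\mathcal O(N)}$ by Cramer's rule. Theorem 3.1 and (5.3) yield floats with $|x|\le v\le2|x|$ in $\mathcal O(N^3)$ operations. □

## 6. Optimal scaling.

The interval matrix $A\pm\Delta$ is *strongly regular* if $\varrho(|A^{-1}|\Delta)<1$. This implies that all its members are nonsingular. It is also necessary for the usual test $\varrho(|I-RA|+|R|\Delta)<1$ to succeed with any preconditioner $R$ [14, Section 4.1]. The next theorem approaches this threshold regardless of scaling.

**Theorem 6.1.** *Let $A,\Delta\in\mathbb F^{n\times n}$ with $\Delta\ge\mathbf u|A|$, and let $\mathbf u\le\varepsilon\le1/2$. There is a randomized algorithm which, whenever it terminates, has proved $A$ nonsingular and returns a vector $d>0$ of floats with*
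$$|A^{-1}|\Delta d<d.$$
*If $A$ is nonsingular and $\varrho(|A^{-1}|\Delta)\le1-\varepsilon$, then it terminates after an expected number of $\mathcal O(n^3\log(\varepsilon^{-1}\log2n))$ operations.*

**Remark.** Randomness affects only the computing time. A coarse scaling followed by an approximate inverse would not suffice: along a long cycle, entries far below the rounding errors can determine the spectral radius. We treat the visible part of $A^{-1}$ explicitly and apply Theorem 5.2 to the remainder.

**Proof.** Put $B=|A^{-1}|\Delta$. Common row permutations and positive row scalings of $A$ and $\Delta$ leave $B$ unchanged, and common positive column scalings act on it by similarity. For $d>0$ put $K(d)=\max_j(Bd)_j/d_j$.

*Checking a candidate.* Given $d>0$ and a target $K\le\mathbf u^{-\mathcal O(1)}$, scale by powers of two so that the entries of $d$ and $\Delta d$ lie in $[1,4)$. Then $\|A\|_\infty\le4/\mathbf u$, and $K(d)\le K$ implies $\|A^{-1}\|_\infty\le4K$. In that case Householder QR with $\mathcal O(w)$ bits gives an approximate inverse $Y$ for which a rigorous bound on $\|I-YA\|_\infty$ proves that $A$ is nonsingular and that
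$$|A^{-1}-Y|\le\eta\quad\text{entrywise}.\tag{6.1}$$
Here $\eta$ is any prescribed fixed power of $\mathbf u$. This yields a verified upper bound for $K(d)$ that is too large by at most $\mathbf u^2$. If the scaling is impossible or the residual test fails, we reject $d$. The cost is $\mathcal O(n^3)$.

Every candidate is checked in this way, so any output is correct. From now on assume $\varrho(B)\le1-\varepsilon$.

*A first candidate.* Since $\Delta\ge\mathbf u|A|$ and $A$ is nonsingular, some row permutation gives $\Delta$ a positive diagonal. By the Hungarian method and Lemma 2.2(a), we may assume $\Delta_{ij}<2$ and $\Delta_{ii}\ge1$. Then $|a_{ij}|\le2/\mathbf u$.

Choose $p>0$ with $Bp\le p$ and put $r=\Delta p\ge p$. The matrix $\operatorname{diag}(p)^{-1}A^{-1}\operatorname{diag}(r)$ has $\infty$-norm at most 1. Hence $|\det A|\ge\prod r_i/p_i\ge1$.

Apply Theorem 5.2 with $P=A$, $Q=0$, and $\Delta$ multiplied by a power of two in $(1/(8n),1/(4n)]$. After an expected $\mathcal O(1)$ trials we have a vector $d$ with a verified bound $K(d)\le2^{14}n^5$.

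*Improving a candidate.* Suppose $K(d)\le K$ has been verified, where $1\le K\le2^{14}n^5$. We show that one trial of expected cost $\mathcal O(n^3)$ gives, with probability at least $1/2$, a candidate with verified bound
$$K_{\rm new}\le(1-\varepsilon/8)\sqrt K.\tag{6.2}$$

Use the scaling from the check of $d$. Put $N=2n$, $\Lambda=2^{10}N^4$ and $L=(4N\Lambda)^2$, and choose $\eta$ in (6.1) with $8nL^2\eta\le\mathbf u^2$. Move each entry of $Y$ towards zero by $\eta$, stopping at zero, and call the result $Y_0$. Then $T_0:=A^{-1}-Y_0$ satisfies $|T_0|\le2\eta$ and $|A^{-1}|=|Y_0|+|T_0|$. Thus
$$B=B_0+H,\qquad B_0:=|Y_0|\Delta,\qquad H:=|T_0|\Delta.$$

We first show that $H$ can be amplified by the factor $L$. By the choice of $\eta$,
$$(B_0+L^2H)d\le(1+\mathbf u^2)Kd.$$
For any $\lambda>1-\varepsilon$ there is $p>0$ with $(B_0+H)p\le\lambda p$. Put $g_j=\sqrt{p_jd_j}$. The Cauchy–Schwarz inequality gives $(B_0+LH)g\le\sqrt{\lambda(1+\mathbf u^2)K}\,g$. Hence
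$$\varrho(B_0+LH)\le\sqrt{(1-\varepsilon)(1+\mathbf u^2)K}.\tag{6.3}$$
This is an instance of Kingman's log-convexity of the Perron root.

Choose a float $\theta$ with $1+\varepsilon/5\le\theta\sqrt K\le1+\varepsilon/4$. Using upward rounding on nonnegative numbers, compute a matrix $C$ of floats with $\theta B_0\le C\le(1+\mathbf u^2)\theta B_0$. By (6.3),
$$\varrho(C+L\theta H)\le(1+\mathbf u^2)^{3/2}(1+\varepsilon/4)(1-\varepsilon/2)\le1-\varepsilon/8.$$
Therefore $\Gamma:=(I-C)^{-1}\ge I$ and $|\det(I-C)|\ge(\varepsilon/8)^n$. Furthermore,
$$\varrho(\theta H\Gamma)\le1/L.\tag{6.4}$$
Indeed, let $\mathbf 1$ be the vector of ones, $p'=(I-C-L\theta H)^{-1}\mathbf 1$, and $s=(I-C)p'=\mathbf 1+L\theta Hp'>0$. Then $L\theta H\Gamma s=s-\mathbf 1<s$.

Apply Theorem 5.2 to the three matrices
$$\begin{pmatrix}A&0\\0&I-C\end{pmatrix},\qquad\begin{pmatrix}Y_0&0\\0&0\end{pmatrix},\qquad\begin{pmatrix}0&\Lambda^2\theta\Delta\\I&0\end{pmatrix}$$
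in the roles of $P$, $Q$ and $\Delta$. Their entries are short and bounded by $\mathbf u^{-\mathcal O(1)}$. The determinant hypothesis holds because $|\det A|\ge(4K)^{-n}$ and $\varepsilon\ge\mathbf u$. The matrix called $|T|\Delta$ in that theorem is now
$$\begin{pmatrix}0&\Lambda^2\theta H\\\Gamma&0\end{pmatrix}.$$
By (6.4), its spectral radius is at most $\Lambda/\sqrt L=1/(4N)$. So with probability at least $1/2$ we obtain $v=(v_1;v_2)>0$ with
$$\Lambda^2\theta Hv_2\le\Lambda v_1,\qquad\Gamma v_1\le\Lambda v_2.$$
For $d'=\Gamma v_1$ it follows that $\theta Hd'\le v_1$, and therefore
$$\theta Bd'\le Cd'+\theta Hd'\le(d'-v_1)+v_1=d'.$$

We have $d'\ge v_1$, and the components of $v_1$ differ by a factor of at most $\mathbf u^{-\mathcal O(n)}$. Hence Theorem 3.1, applied to $I-C$ with a rescaled right-hand side, gives every component of $d'$ as a float with relative error at most $\mathbf u^2$. Checking this vector gives
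$$K_{\rm new}\le(1+3\mathbf u^2)\theta^{-1}+\mathbf u^2\le(1-\varepsilon/6+4\mathbf u^2)\sqrt K.$$
Since $\mathbf u\le\varepsilon$ and $\mathbf u\le1/100$, this proves (6.2).

*Termination.* Repeat each trial until (6.2) is verified, and stop when the bound is less than 1. After $t\ge1$ improvements, the bound satisfies $\ln K\le2^{-t}\ln(2^{14}n^5)-\varepsilon/8$. So $\mathcal O(\log(\varepsilon^{-1}\log2n))$ improvements suffice. Each changes the scaling exponents by $\mathcal O(nw)$, so they keep $\mathcal O(w)$ bits. □

**Corollary 6.2.** *Let $A\in\mathbb F^{n\times n}$ be nonsingular with $\kappa^*(A)\le1/\mathbf u$, and let $\mathbf u\le\varepsilon\le1/2$. A randomized algorithm with $\mathcal O(n^3\log^3(w/\varepsilon))$ operations returns, with probability at least $1/2$, positive diagonal matrices $D_1,D_2$ with*
$$\kappa_\infty(D_1AD_2)\le(1+\varepsilon)\kappa^*(A).$$

**Remark.** By (1.1), the hypothesis only excludes matrices that stay more ill conditioned than $1/\mathbf u$ under every scaling. The value of $\kappa^*(A)$ need not be known.

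**Proof.** Put $\varepsilon'=\varepsilon/10$. Let $\theta_i$ be a float approximating $(1+\varepsilon')^{-i}$ with relative error at most $\mathbf u^3$, where $i$ runs from $0$ to the first index with $\theta_i\le\mathbf u/2$. Call $i$ *good* if $\theta_i\kappa^*(A)\le1-\varepsilon'$. The last index is good. The index $0$ is not, since $\kappa^*(A)\ge1$.

To test an index, run Theorem 6.1 with $\Delta=\theta_i|A|$, with $\varepsilon'$, and with a fixed multiple of $w$. Test the last index and then bisect, keeping a successful upper index. This takes at most $\ell=\mathcal O(\log(w/\varepsilon))$ tests. Abort a test after $2\ell$ times the bound on its expected cost. As $\log2n\le w$, the total cost is $\mathcal O(n^3\ell^3)$.

By Markov's inequality, with probability at least $1/2$ every tested good index succeeds. Bisection then ends with a successful index $i$ such that $i-1$ is not good. For the returned vector $d$, put $D_2=\operatorname{diag}(d)$, and let $D_1$ be $\operatorname{diag}(|A|d)^{-1}$ rounded to relative accuracy $\mathbf u^3$. Then
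$$\kappa_\infty(D_1AD_2)\le\frac{1+3\mathbf u^3}{\theta_i}\le(1+\mathbf u^2)\frac{1+\varepsilon'}{1-\varepsilon'}\,\kappa^*(A)\le(1+\varepsilon)\kappa^*(A).\qquad□$$

## 7. Summary.

If some diagonal scaling brings the condition number of a matrix below $1/\mathbf u$, then a nearly optimal scaling can be found by a randomized algorithm in nearly cubic time, using operations of a constant multiple of the working precision. For tolerances $\Delta\ge\mathbf u|A|$, the same method verifies strong regularity up to a margin $\varepsilon\ge\mathbf u$. Least squares and minimum norm problems that are well posed in the sense of Section 4 admit deterministic componentwise verification in $\mathcal O(mn^2)$ operations.

These are complexity results. The algorithms use digit extraction and so lie outside the pure $(1+\delta)$ model of rounding. They do not exploit sparsity, their constants have not been optimized, and they have not been implemented.

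## REFERENCES

[1] A. Barvinok. Polynomial time algorithms to approximate permanents and mixed discriminants within a simply exponential factor. *Random Structures Algorithms*, 14:29–61, 1999.

[2] F.L. Bauer. Optimally scaled matrices. *Numer. Math.*, 5:73–87, 1963.

[3] S. Birmpilis, G. Labahn, and A. Storjohann. Deterministic reduction of integer nonsingular linear system solving to matrix multiplication. In *Proc. ISSAC*, 2019.

[4] D. Cheung and F. Cucker. Smoothed analysis of componentwise condition numbers for sparse matrices. *IMA J. Numer. Anal.*, 35, 2015.

[5] K.L. Clarkson. Safe and effective determinant evaluation. In *Proc. 33rd FOCS*, pp. 387–395, 1992.

[6] J. Demmel. The complexity of accurate floating point computation. In *Proc. ICM*, Beijing, 2002. arXiv:math/0305004.

[7] J. Demmel, Y. Hida, X.S. Li, and E.J. Riedy. Extra-precise iterative refinement for overdetermined least squares problems. *ACM Trans. Math. Software*, 35(4), 2009.

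[8] J.D. Dixon. Exact solution of linear equations using p-adic expansions. *Numer. Math.*, 40:137–141, 1982.

[9] G.E. Forsythe and C.B. Moler. *Computer Solution of Linear Algebraic Systems.* Prentice-Hall, 1967.

[10] T. Fukaya, R. Kannan, Y. Nakatsukasa, Y. Yamamoto, and Y. Yanagisawa. Shifted Cholesky QR for computing the QR factorization of ill-conditioned matrices. *SIAM J. Sci. Comput.*, 42, 2020.

[11] N.J. Higham. *Accuracy and Stability of Numerical Algorithms.* SIAM, second edition, 2002.

[12] A. Jambulapati, J. Li, C. Musco, A. Sidford, and K. Tian. Fast and near-optimal diagonal preconditioning. arXiv:2008.01722.

[13] J.A. Kelner. Solving linear systems in $\widetilde O(mn\log\frac\kappa\epsilon)$ bit operations. arXiv:2609.38101, 2026.

[14] A. Neumaier. *Interval Methods for Systems of Equations.* Cambridge University Press, 1990.

[15] M. Olschowka and A. Neumaier. A new pivoting strategy for Gaussian elimination. *Linear Algebra Appl.*, 240:131–151, 1996.

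[16] S.M. Rump. Inversion of extremely ill-conditioned matrices in floating-point. *Japan J. Indust. Appl. Math.*, 26:249–277, 2009.

[17] S.M. Rump. Verified bounds for least squares problems and underdetermined linear systems. *SIAM J. Matrix Anal. Appl.*, 33(1):130–148, 2012.

[18] A. Storjohann. The shifted number system for fast linear algebra on integer matrices. *J. Complexity*, 21:609–650, 2005.

[19] A. Storjohann. On the complexity of inverting integer and polynomial matrices. *Comput. Complexity*, 24:777–821, 2015.

[20] Z. Wan. An algorithm to solve integer linear systems exactly using numerical methods. *J. Symbolic Comput.*, 41:621–632, 2006.
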